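\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\out}{out}

\title{Pair Stability in Two-Sided Markets with Multilayer Preferences: Shortlists of Length $\widetilde\Theta(\eps^{-3/2})$ are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with multilayer preferences, every agent has one preference relation in each of $\ell$ layers, for instance one for each future scenario. It may then happen that every matching is blocked by some pair in almost all layers. We determine how much flexibility removes this obstacle. Every agent commits to a shortlist of potential partners, the same for all layers. In each layer, a one-to-one matching is then selected from the shortlisted pairs, with full knowledge of the preferences.

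We prove that, in every two-sided market and for every $0<\eps\le 1/2$, shortlists of length $O(\eps^{-3/2}\log^{7/2}(1/\eps))$ suffice to make \emph{every} pair block, in the sense of weak stability, in at most an $\eps$ fraction of the layers. The rankings are arbitrary, and the bound depends neither on the number of agents nor on the number of layers. The proof is non-constructive. The exponent $3/2$ is optimal, already for complete strict preferences. For approval preferences, the optimal worst-case length is only $\lceil 1/\eps\rceil-1$. If shortlisted pairs must never block, as when deferred acceptance is run on the shortlists, then some markets with $n$ agents need length $\Omega(\sqrt{n/\log n})$ for $\eps=1/10$.
\end{abstract}

\section{Introduction}
The theory of two-sided matching rests on an existence theorem: whatever the agents' rankings are, some matching has no blocking pair \cite{GS62}. This guarantee is lost when agents have several rankings. In the model of Chen et al.~\cite{CNS18}, there are $\ell$ \emph{layers}, each of which is a complete preference profile. A layer may describe a state of an uncertain world, or one period of a market that is cleared repeatedly. The least demanding stability notion of Chen et al.\ is \emph{$\alpha$-pair stability}, which lets each pair block in at most $\ell-\alpha$ layers. Even this can be unattainable for $\alpha=2$.

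Bentert et al.~\cite{BBHK22} therefore turned to multilayer \emph{approval} preferences. Most of their stability notions again lead to NP-hard problems. However, they also found a guarantee that holds for any number of layers: there is always a matching that no pair blocks in more than half of the layers. This raises two questions. Can one half be replaced by an arbitrarily small fraction? And is there a comparable guarantee for arbitrary rankings?

For a single matching, the answer to both questions is no (Example~\ref{ex}). But a single matching is an extreme form of commitment. A worker can be trained for several positions, and a firm can certify several suppliers, before it is known which of these links will be used. We model this by \emph{shortlists}: a graph $H$ of maximum degree $k$ is fixed for all layers, and each layer $i$ receives an ordinary one-to-one matching $M_i\subseteq H$. We require that every pair of agents, whether or not it belongs to $H$, blocks in at most $\eps\ell$ layers. For $k=1$, this is $(1-\eps)\ell$-pair stability. For $k=\ell$, it is achieved by taking one stable matching for each layer.

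We show that in two-sided markets $k$ can be bounded in terms of $\eps$ alone, and we determine the optimal bound up to logarithmic factors.

\subsection{Related Work}
Deciding whether one matching is stable in several given profiles is NP-hard for strict preferences \cite{CNS18,MO19,Aziz20} and for approval preferences under weak stability \cite{BBHK22}. Layers correspond to the joint probability model of Aziz et al.~\cite{Aziz20}. Two-stage models \cite{BEY23,FFH25} also let the matching react to the scenario, but they charge for changes to a first-stage matching and do not limit the number of potential partners. Short preference lists and short interview lists have been obtained for random utility models \cite{AC22,ACRS25}. We make no assumption on how the layers arise.

The closest guarantees that we know come from voting. Suppose that one side consists of a single agent, whom everybody always accepts. Then our shortlists are exactly the \emph{$\eps$-undominated sets} of the election whose voters are the layers; the case $\eps=1/2$ corresponds to Condorcet winning sets \cite{ELS15}. Jiang et al.~\cite{JMW20} showed that the worst-case size of such sets is $\Theta(1/\eps)$, and the constants were later improved \cite{CLRVW25,SNL25}. In a market, the favorite on an agent's shortlist may be taken by a competitor, and our results show that this changes the exponent. Song et al.~\cite{SNL26} study school choice where each school has several rankings. They obtain one approximately stable many-to-one matching, with errors that are small when capacities are large compared to the number of rankings. Here, all capacities are one and the number of layers is arbitrary.

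Bounded-degree subgraphs that preserve the expected \emph{size} of a maximum matching are known when edges appear independently \cite{BDH20,Beh26}. Sampling from a fractional matching was studied by Goel et al.~\cite{GKK08,GKK09} for regular bipartite graphs and by Ahmadian et al.~\cite{ACR26} for well-spread fractional solutions. These results do not involve preferences. We are not aware of an earlier bound for our problem that is independent of both the market size and the number of layers.

\begin{table}[t]
\centering
\caption{Worst-case shortlist length needed so that every pair blocks in at most an $\eps$ fraction of the layers, for two-sided markets with $n$ agents and weak stability.}\label{tab}
\medskip\small
\begin{tabular}{lll}
\toprule
 & lower bound & upper bound\\
\midrule
approval preferences & $\lceil1/\eps\rceil-1$ (Pr.~\ref{pr:approval}) & $\lceil1/\eps\rceil-1$ (Pr.~\ref{pr:approval})\\
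a single election & $\Omega(1/\eps)$ \cite{JMW20} & $O(1/\eps)$ \cite{JMW20}\\
arbitrary rankings & $\Omega(\eps^{-3/2}\log^{-1/2}\frac1\eps)$ (T.~\ref{th:lower}) & $O(\eps^{-3/2}\log^{7/2}\frac1\eps)$ (T.~\ref{th:main})\\
no shortlisted pair blocks, $\eps=\frac1{10}$ & $\Omega(\sqrt{n/\log n})$ (Pr.~\ref{pr:exact}) & $n$ (trivial)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
Table~\ref{tab} summarizes our results. We draw three conclusions from them.

First, bounded flexibility always restores approximate pair stability in two-sided markets (Theorem~\ref{th:main}). Ties and unacceptable partners are allowed. As layers can be repeated, the theorem covers every distribution over preference profiles with rational probabilities, however correlated. It is an existence theorem, and we do not give a polynomial-time algorithm.

Second, rankings need polynomially more flexibility than approvals. The optimal exponent of $1/\eps$ is $1$ for approval preferences and for a single election, but it is $3/2$ for markets with rankings (Theorems~\ref{th:lower} and~\ref{th:main}). The additional square root comes from a birthday effect: a chain of reassignments can be used only if its first and its last pair are both shortlisted. The main step of the upper bound is a sampling theorem for fractional matchings, which shows that nothing worse occurs (Theorem~\ref{th:sampling}).

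Third, it is essential to let shortlisted pairs block occasionally. Choosing a matching that is exactly stable within the shortlists, for example by deferred acceptance, can require shortlists of polynomial length (Proposition~\ref{pr:exact}).

\section{Preliminaries}
We write $[\ell]=\{1,\dots,\ell\}$. All constants hidden in asymptotic notation are absolute.

\paragraph{Preferences and Shortlists.}
The set $A$ of $n$ agents is divided into men $U$ and women $W$, and $E$ is the set of all man--woman pairs. In each layer $i\in[\ell]$, each agent has a weak order over the other side and the option $\square$ of staying unmatched. A pair \emph{blocks} a matching in layer $i$ if both agents strictly prefer each other to their situation in the matching. This is the blocking notion of \emph{weak stability}. A matching is \emph{individually rational} in layer $i$ if no agent strictly prefers $\square$ to its partner. Under \emph{approval preferences}, there are two indifference classes: the approved agents, and the other agents together with $\square$.

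A set $H\subseteq E$ defines \emph{shortlists of length $k$} if every agent lies in at most $k$ of its pairs. We call $H$ \emph{$\eps$-stable} if there are matchings $M_1,\dots,M_\ell\subseteq H$, each individually rational in its layer, such that
\[
|\{i\in[\ell] : e\text{ blocks }M_i\text{ in layer }i\}|\le\eps\ell\qquad\text{for every }e\in E.
\]
In the models of \cite{CNS18,BBHK22}, nobody strictly prefers $\square$ to a partner. There, a matching is $\eps$-stable if and only if it is $\lceil(1-\eps)\ell\rceil$-pair (weakly) stable.

\begin{example}\label{ex}
Consider one woman and $\ell$ men who always prefer her to $\square$, and let her rankings be the $\ell$ cyclic shifts of one order, with $\square$ last. Whoever her partner is, his predecessor blocks with her in $\ell-1$ layers. So length one gives no useful guarantee for rankings.

The two restrictions in our model are also needed. Without two sides, three agents with the same cyclic preferences in all layers rule out $\eps<1/3$, as every matching is blocked by one of three pairs. If a pair may block when one of its agents is indifferent, as under strong and super stability, then one woman and two men with mutual approvals in all layers rule out $\eps<1/2$.
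\end{example}

\paragraph{Graphs.}
For a vector $p$ indexed by edges, $p(Q)$ is its sum over the edge set $Q$, and $p(v)$ is its sum over the edges at the vertex $v$. A \emph{fractional matching} is a vector $y\ge0$ with $y(v)\le1$ for all $v$. We call the parallel edges of a multigraph \emph{copies}. The random multigraph $\Poi(p)$ contains, independently for each edge $e$, a Poisson number of copies with mean $p_e$. For $X=\Poi(p)$ and $f\ge0$, the insertion (Mecke) formula states that $\Ex\sum_{c\in X}f(c,X-c)=\sum_e p_e\,\Ex f(e,X)$.

A set $P$ of agents is \emph{one-sided} if $P\subseteq U$ or $P\subseteq W$. Its \emph{deficiency} $\df(H,P)$ is the smallest number of members of $P$ that a matching in $H$ leaves unmatched. For weights $\omega\in\mathbb R^U_{>0}$, let $\loss_\omega(H)$ be the smallest total weight of men that a matching in $H$ leaves unmatched. This is a concave function of $\omega$. As the matchable sets of men form a matroid, the greedy algorithm gives
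\begin{equation}\label{eq:loss}
\loss_\omega(H)=\int_0^\infty\df(H,\{u:\omega_u>t\})\,dt .
\end{equation}

Let $M$ be a maximum matching of a bipartite multigraph $H$. Let $S(H)$ and $T(H)$ be the men and the women reachable by $M$-alternating paths from the unmatched men, and put $Z(H)=S(H)\cup T(H)$. We use the following standard facts \cite{LP86}. The set $S(H)$ consists of the men missed by some maximum matching, and $T(H)$ is its neighborhood, so neither depends on $M$. The set $Z(H)$ consists of all men unmatched by $M$ and of both endpoints of some edges of $M$. Finally, by the Mendelsohn--Dulmage theorem, the union of two matchings contains a matching that covers all men covered by the first and all women covered by the second.

\section{Approval Preferences}
For approvals, a greedy argument gives the exact answer. The case $\eps=1/2$ is the guarantee of Bentert et al.~\cite{BBHK22} for pair stability.

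\begin{proposition}\label{pr:approval}
Let $0<\eps<1$. For approval preferences, $\eps$-stable shortlists of length $\lceil1/\eps\rceil-1$ exist and can be found in polynomial time. No smaller length always suffices.
\end{proposition}
\begin{proof}
Start with $H=M_1=\dots=M_\ell=\emptyset$. While some pair blocks in more than $\eps\ell$ layers, add it to $H$ and to the matching of each layer in which it blocks. Each $M_i$ contains only mutually approving pairs, so the agents of a blocking pair are unmatched and $M_i$ remains a matching. Every step involving an agent matches it in more than $\eps\ell$ new layers. Hence each agent is involved in fewer than $1/\eps$ steps.

For the lower bound, take one woman and $\ell=\lceil1/\eps\rceil-1$ men. In layer $i$, she and the $i$th man approve each other, and there are no other approvals. A pair outside $H$ blocks in $1>\eps\ell$ layers.
\end{proof}

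\section{Strict Preferences}\label{se:lower}
We now show that rankings need longer shortlists. The construction uses many disjoint alternating paths between two agents, an obstruction to sampling that appears in the work of Goel et al.~\cite{GKK08}. Here the layers permute the paths, so that no fixed choice of first pairs fits a fixed choice of last pairs.

\paragraph{Shortlist Length.}
\begin{theorem}\label{th:lower}
For all sufficiently small $\eps>0$, there is a two-sided market with complete strict preferences in which all $\eps$-stable shortlists have length $\Omega(\eps^{-3/2}\log^{-1/2}(1/\eps))$.
\end{theorem}
\begin{proof}
Let $m\ge2$, $\Gamma=\mathbb F_2^m$ and $N=2^m$, and let $r$ divide $N$. Fix a map $\chi\colon\Gamma\to\mathbb Z_r$ that takes each value $N/r$ times. There are \emph{network} men $u_{t,z}$ and women $w_{t,z}$ for $t\in\mathbb Z_{2m}$ and $z\in\Gamma$, and \emph{special} men $u^*_j$ and women $w^*_j$ for $j\in\mathbb Z_r$. There is one layer for each $(s,c)\in\Gamma\times\mathbb Z_r$. Let $s^t\in\Gamma$ agree with $s$ in coordinate $t\bmod m$ and be zero elsewhere.

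In layer $(s,c)$, each network agent first lists two agents:
\[
u_{t,z}:\ w_{t,z}\succ w_{t+1,z+s^t},\qquad\qquad
w_{t+1,z+s^t}:\ u_{t,z}\succ u_{t+1,z+s^t}.
\]
These \emph{network pairs} form $N$ disjoint cycles $K_z$, where $K_z$ contains $w_{0,z}$ and $u_{m,z+s}$. Give $K_z$ the \emph{color} $j=\chi(z)+c$. Insert $u_j^*$ into the middle of the list of $w_{0,z}$, and $w_j^*$ into the middle of the list of $u_{m,z+s}$. These are the two \emph{special pairs} of $K_z$. Each special agent lists, in any order, the agents that list it. All unlisted agents are ranked below the listed ones, and $\square$ comes last. Over all layers, at most $6mN$ network pairs and $2rN$ special pairs occur.

Let $H$ be $\eps$-stable with length $k$, and consider one layer and its matching. Listing is mutual, and we only count blocking pairs that are listed. So we may treat agents with unlisted partners as unmatched. Call a cycle \emph{broken} if one of its network pairs blocks, and \emph{linked} if both its special pairs lie in $H$. Call a color \emph{idle} if none of its cycles is broken or linked.

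Every network agent is the first choice of a neighbor on its cycle. Hence all agents of an unbroken cycle are matched. The cycle has equally many men and women, so it uses both of its special pairs or neither. Thus, for an idle color $j$, the agents $u_j^*$ and $w_j^*$ are unmatched, and each cycle $K_z$ of color $j$ carries one of its two perfect matchings. In one of these, $w_{0,z}$ has her last listed choice. In the other, $u_{m,z+s}$ has his. So each idle color yields at least $N/r$ blocking special pairs.

Now draw the layer uniformly at random. The expected number of broken cycles is at most $6mN\eps$. For each $j$, at most $k^2$ choices of $(z,z')$ satisfy $\{u^*_j,w_{0,z}\},\{u_{m,z'},w^*_j\}\in H$. Such a choice gives a linked cycle only if $s=z+z'$ and $c=j-\chi(z)$, which has probability $1/(Nr)$. So the expected number of linked cycles is at most $k^2/N$. Counting blocking special pairs, we get
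\[
2rN\eps\ \ge\ \frac Nr\Bigl(r-6mN\eps-\frac{k^2}{N}\Bigr).
\]
Let $r$ be the power of two with $1/(8\eps)<r\le1/(4\eps)$, and let $m$ be maximal with $6m2^m\eps\le r/4$. Then $N=\Theta(\eps^{-2}/\log(1/\eps))$, so $r$ divides $N$ for small $\eps$. The inequality gives $k^2\ge Nr/4$, as claimed.
\end{proof}

\paragraph{Exact Stability within the Shortlists.}
The same construction shows that one cannot simply run deferred acceptance on the shortlists.

\begin{proposition}\label{pr:exact}
For infinitely many $n$, there is a two-sided market with $n$ agents and strict incomplete preferences with the following property. If $H$ is $\frac1{10}$-stable via matchings that no pair of $H$ blocks in their layers, then $H$ has length $\Omega(\sqrt{n/\log n})$.
\end{proposition}
\begin{proof}
Use the construction above with $r=1$, so that $n=4mN+2$, and rank all unlisted agents below $\square$. Include each of the $N$ layers twice. The network pairs of all layers form a $3$-regular bipartite graph, which splits into three perfect matchings. For each of them, add $N$ layers in which only its pairs are listed. Now $\ell=5N$, and a network pair outside $H$ would block in at least $\ell/5$ layers. So $H$ contains all network pairs.

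If $H$ has length $k$, then at most $k^2$ values of $s$ give a linked cycle. Consider any other $s$. Give the women their first choices on the cycles whose pair with $u_0^*$ lies in $H$, and give the men their first choices on all other cycles. This matching is stable in the market restricted to $H$, and it leaves exactly $u_0^*$ and $w_0^*$ unmatched. For strict preferences, all stable matchings match the same agents \cite{GS85}. Hence the selected matching also leaves exactly these two unmatched, and at least $N$ special pairs block it. As there are $2N$ special pairs, we get $2(N-k^2)N\le 2N\cdot\ell/10$, that is, $k^2\ge N/2$.
\end{proof}

\section{Sampling Fractional Matchings}
This section does not involve preferences. We sample the edges of a fractional matching independently, with expected degrees about $B$, and lose only about a $1/B^2$ fraction of the men. The sampling rates must depend \emph{continuously} on the fractional matching, because they will enter a fixed-point argument. Without this requirement, one could concentrate them on an integral matching.

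\begin{theorem}\label{th:sampling}
There are constants $C\ge1$ and $L_0$ such that the following holds for every integer $L\ge L_0$ and $B=2^{L/2}$. Consider a bipartite graph with sides $U$ and $W$, and let $Y$ be the set of its fractional matchings $y$ with $y(u)=1$ for all $u\in U$. There is a continuous map that assigns to each $y\in Y$ and $\omega\in\mathbb R_{>0}^U$ a nonnegative vector $p$ on the edges such that
\begin{enumerate}
\item[(a)] $p_e>0$ if and only if $y_e>0$;
\item[(b)] $p(v)\le CLB$ for every vertex $v$;
\item[(c)] $\Ex\loss_\omega(\Poi(p))\le CL^3B^{-2}\sum_{u\in U}\omega_u$.
\end{enumerate}
\end{theorem}

We first construct a random \emph{skeleton} that nearly preserves Hall's condition but may have vertices of large degree. We then thin it at these vertices. Put $\kappa=32L^3$, and let $L_0$ be large enough that $\kappa\le B$.

\paragraph{The Skeleton.}
As in the work of Bencz\'ur and Karger \cite{BK96} and its application to matchings \cite{GKK09}, edges across small cuts are sampled at higher rates. Let copies of the edges $e$ arrive over time as independent Poisson processes with rates $y_e$. Let $h_e(t)$ be the probability that the endpoints of $e$ are not connected at time $t$, and put
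\[
\rho_e=\int_0^{2^L}h_e(t)\,dt .
\]
A man is isolated at time $t$ with probability $\eu^{-t}$, so $1/2<\rho_e\le2^L$.

Up to time $2^L$, build a forest by accepting each arriving copy that closes no cycle. It contains $e$ with probability $\rho_ey_e$. Root each tree at its first vertex in a fixed order. Let $a_e/\kappa$ be the probability that $e$ lies in the forest with its man as the parent, and $b_e/\kappa$ the probability that it lies in the forest with its woman as the parent. The law of the arrivals up to time $2^L$ is continuous in $y$ in total variation, so $a$ and $b$ are continuous in $y$. Since each vertex has at most one parent,
\begin{equation}\label{eq:ab}
a_e+b_e=\kappa\rho_ey_e,\qquad a(w)\le\kappa\quad(w\in W),\qquad b(u)\le\kappa\quad(u\in U).
\end{equation}

The skeleton $X$ is the union of independent multigraphs $\Poi(a)$ and $\Poi(b)$, whose members we call \emph{$a$-copies} and \emph{$b$-copies}. Each copy $c$ of $e$ has \emph{weight} $\gamma_c=\gamma_e=1/(\kappa\rho_e)\le2/\kappa$. Let $\tilde y_e$ be the total weight of the copies of $e$ in $X$, so that $\Ex\tilde y_e=y_e$. For $S\subseteq U$ and $T\subseteq W$, let $\out(S,T)$ be the set of edges between $S$ and $W\setminus T$.

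\begin{lemma}\label{le:skeleton}
Fix $P\subseteq U$. Let $S\subseteq P$ and $T\subseteq W$ be random sets with $|T|\le|S|$, which may depend on $X$ in any way. Then
\[
\Ex\bigl[|S|-|T|\bigr]\le4\,\Ex\,\tilde y(\out(S,T))+O(L|P|/B^2).
\]
\end{lemma}
\begin{proof}
We first confine $S\cup T$ to a fixed set of size $O(|P|)$. For a woman $w$, let $\xi_w$ be the weight of the copies between $P$ and $w$, and let $\mu_w=\Ex\xi_w$. Then $\sum_w\mu_w=|P|$. Call $w$ \emph{light} if $\mu_w\le1/16$. Since $\eu^z-1\le2z$ on $[0,1]$, a light woman satisfies $\Ex\exp(\kappa\xi_w/2)\le\exp(\kappa/16)$, and so $\Pr[\xi_w>3/16]\le\exp(-\kappa/32)$. The insertion formula and $\gamma_e\le1/16$ give
\[
\Ex\max\{0,4\xi_w-1\}\le4\,\Ex\bigl[\xi_w\mathbf 1_{\{\xi_w>1/4\}}\bigr]\le4\mu_w\Pr[\xi_w>3/16]\le4\mu_w\exp(-L^3).
\]
Deleting $w$ from $T$ lowers $|S|-|T|-4\tilde y(\out(S,T))$ by at most $\max\{0,4\xi_w-1\}$. So deleting all light women costs at most $4\exp(-L^3)|P|$ in expectation. We may therefore assume that $Z=S\cup T$ lies in the set $V_P$ formed by $P$ and the women who are not light. Note that $|V_P|\le17|P|$.

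Let $Q=\out(S,T)$, and let $I$ be the set of edges between $U\setminus S$ and $T$. Since $y(u)=1$ and $y(w)\le1$,
\begin{equation}\label{eq:balance}
0\le|S|-|T|\le y(Q)-y(I).
\end{equation}
It remains to compare $y(Q)$ with $\tilde y(Q)$.

Let $Q'$ be a fixed edge set on which $\gamma_e\le\gamma$. As $1-\eu^{-z}\ge z/2$ on $[0,1]$, we have $\Ex\exp((y(Q')/2-\tilde y(Q'))/\gamma)\le1$. For a fixed finite family $(Q_\sigma)$ of such sets and real numbers $\pi_\sigma$, Jensen's inequality therefore yields
\begin{equation}\label{eq:max}
\Ex\max_\sigma\bigl(y(Q_\sigma)/2-\tilde y(Q_\sigma)-\gamma\pi_\sigma\bigr)\le\gamma\ln\sum_\sigma\exp(-\pi_\sigma).
\end{equation}
For $0\le j\le L$, \emph{class $j$} consists of the edges with $2^{j-1}<\rho_e\le2^j$. Let $Q^j$ be the part of $Q$ in class $j$. We apply \eqref{eq:max} to class $j$ with $\gamma=2^{1-j}/\kappa$. For $j=L$, we let $\sigma$ range over all subsets $Z$ of $V_P$, take $\pi_\sigma=0$, and obtain
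\begin{equation}\label{eq:top}
\Ex\,y(Q^L)/2\le\Ex\,\tilde y(Q^L)+O(2^{-L}|P|).
\end{equation}

For $j<L$, we describe a cut by the edges in which it crosses a forest, following Karger \cite{Kar00}. An edge $e$ of class $j$ has $h_e(2^{j+1})\le\rho_e/2^{j+1}\le1/2$, since $h_e$ is non-increasing. Disjoint time intervals are independent, so $h_e(t_j)\le2^{-L}$ for $t_j=2^{j+1}L$. Draw $\Poi(t_jy)$ independently of $(X,S,T)$, contract all vertices outside $V_P$ into one, and let $\mathcal F$ be a maximal forest of the result, chosen by a fixed rule. It has at most $|V_P|$ edges. Let $\hat Q^j$ consist of the edges of $Q^j$ whose endpoints lie in the same tree of $\mathcal F$. Summing over all edges of class $j$ at $P$ shows that $\Ex\,y(Q^j\setminus\hat Q^j)\le2^{-L}|P|$.

Let $\sigma$ be the set of edges of $\mathcal F$ with exactly one endpoint in $Z$, each labeled with that endpoint. On a tree that contains an edge of $\sigma$, the labeled set $\sigma$ determines $Z$. Every other tree lies entirely inside or entirely outside $Z$. Hence, given $\mathcal F$, the set $\hat Q^j$ is determined by $\sigma$. We condition on $\mathcal F$ and apply \eqref{eq:max} with $\pi_\sigma=L|\sigma|$. Here $\sum_\sigma\exp(-\pi_\sigma)\le(1+2\eu^{-L})^{|V_P|}$. By independence and \eqref{eq:balance},
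\[
\Ex|\sigma|\le t_j\,\Ex[y(Q)+y(I)]\le2t_j\,\Ex\,y(Q).
\]
As $\gamma L\cdot2t_j=8L^2/\kappa=1/(4L)$, we obtain
\[
\Ex\,y(Q^j)/2\le\Ex\,\tilde y(Q^j)+\frac1{4L}\Ex\,y(Q)+O(2^{-L}|P|).
\]
Summing over $0\le j<L$ and adding \eqref{eq:top} gives $\Ex\,y(Q)\le4\,\Ex\,\tilde y(Q)+O(L2^{-L}|P|)$. The lemma now follows from \eqref{eq:balance}.
\end{proof}

\paragraph{Thinning the Skeleton.}
For $t>0$ and $w\in W$, define
\[
n_t=\sum_{u\in U}\min\{1,\omega_u/t\}^2,\qquad d_w(t)=\sum_{e=\{u,w\}}b_e\min\{1,\omega_u/t\}^2 .
\]
Then $d_w$ is non-increasing, $\sum_wd_w(t)\le\kappa n_t$ by \eqref{eq:ab}, and $\int_0^\infty n_t\,dt=2\sum_u\omega_u$. For $e=\{u,w\}$, put
\[
\theta^a_e=\frac B{\max\{B,a(u)\}},\qquad\theta^b_e=\frac B{\max\{B,d_w(\omega_u)\}},\qquad p_e=\theta_e^aa_e+\theta_e^bb_e+2By_e .
\]
The analysis gains a factor of about $B$ twice. Only about a $1/B$ fraction of the men are ``marked'', and each marked man is charged a loss of about $1/B$.

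\begin{proof}[Proof of Theorem~\ref{th:sampling}]
Continuity and (a) follow from the definition and \eqref{eq:ab}. A man has $p(u)\le B+\kappa+2B$. For a woman $w$, order her edges by decreasing $\omega_u$. Then $d_w(\omega_u)$ is at least the sum of $b$ up to and including $\{u,w\}$. As $b(w)\le\kappa2^L$, we get
\[
p(w)\le\kappa+2B+\int_0^{\kappa2^L}\frac{B\,dz}{\max\{B,z\}}=O(LB).
\]
This proves (b).

For (c), give each $a$-copy $c$ of $e$ the value $\theta_c=\theta^a_e$, and each $b$-copy the value $\theta_c=\theta^b_e$. Obtain $H_0$ from $X$ by keeping each copy $c$ independently with probability $\theta_c$. Restore each discarded copy $c$ after an independent exponential time with rate $B\gamma_c$, and let $H_\tau$ be the multigraph at time $\tau$. Then $H_2$ is distributed as $\Poi(p')$ for some $p'\le p$. Fix $t>0$ and let $P=\{u:\omega_u>t\}$, so that $|P|\le n_t$. By \eqref{eq:loss}, it suffices to prove that $\varphi(\tau)=\Ex\df(H_\tau,P)$ satisfies
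\begin{equation}\label{eq:goal}
\varphi(2)=O(\kappa n_t/B^2).
\end{equation}
From now on, matchings and the sets $S(\cdot)$, $T(\cdot)$ and $Z(\cdot)$ are taken after deleting the men outside $P$.

Fix $\tau\in[1,2]$ and write $H=H_\tau$. Call a copy $c$ \emph{uncertain} if $\theta_c<1$. We only consider subgraphs $H'\subseteq X$ that contain all other copies. An \emph{exit} of $H'$ is a copy in $X$ that starts at a man in $S(H')$ and ends at a woman outside $T(H')$. It does not belong to $H'$, so it is uncertain. Given $X$, the uncertain copies belong to $H$ independently, with odds
\[
o_c=\frac{\Pr[c\in H\mid X]}{\Pr[c\notin H\mid X]}=\frac{\exp(\tau B\gamma_c)}{1-\theta_c}-1\ \ge\ \max\{\theta_c,B\gamma_c\}.
\]
If a rule selects a set $\mathcal R(H')$ of exits of every $H'$, then switching the state of one copy shows that
\begin{equation}\label{eq:switch}
\Ex\sum_{c\in\mathcal R(H)}o_c=\Ex\,\bigl|\{c\in H\text{ uncertain}:c\in\mathcal R(H-c)\}\bigr| .
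\end{equation}
This is the identity behind the sampling lemmas of Clarkson \cite{Cla95} and of G\"artner and Welzl \cite{GW01}. To bound its right-hand side, fix a maximum matching $M$ of $H$ and an $M$-alternating search forest that is rooted at the unmatched men and spans $Z(H)$.

\medskip\noindent\textbf{Exits that are $b$-copies.}
Suppose that $c\in H$ lies neither in $M$ nor in the search forest. Then $Z(H-c)=Z(H)$, so $c$ is not an exit of $H-c$. Each woman $w$ is incident to at most two copies of $M$ and the search forest together. By \eqref{eq:switch}, the expected sum of $o_c$ over the $b$-exits at $w$ is at most $2$.

A $b$-exit $c$ at $w$ starts at a man with $\omega_u>t$. So it can exist only if $d_w(t)>B$, and then $\theta_c\ge B/d_w(t)$. Hence the $b$-exits at $w$ have expected number at most $2d_w(t)/B$, and expected weight at most $2/B\le2d_w(t)/B^2$. Summing over these women,
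\begin{equation}\label{eq:bexits}
\Ex[\text{number of $b$-exits}]\le2\kappa n_t/B,\qquad\Ex[\text{weight of $b$-exits}]\le2\kappa n_t/B^2 .
\end{equation}

\medskip\noindent\textbf{Marked men.}
A \emph{hub} is a man $u\in P$ with $a(u)>B$. Every $a$-exit starts at a hub. A man is \emph{marked} in $H'$ if he lies in $S(H')$ and is a hub or the start of a $b$-exit of $H'$. Thus every exit starts at a marked man.

Consider the $a$-copies of $H_0$ at hubs. Each hub has a Poisson number of them with mean $B$. By Chebyshev's inequality, the expected number of hubs with fewer than $B/2$ of them is at most $4|P|/B$. Call such a copy \emph{crowded} if its woman is incident to more than $3\kappa$ others. A Poisson variable with mean at most $\kappa$ exceeds $3\kappa$ with probability at most $\eu^{-\kappa}$. So by \eqref{eq:ab} and the insertion formula, the expected number of crowded copies is at most $B|P|\eu^{-\kappa}\le|P|$. The copies at hubs in $S(H)$ end in $T(H)$, and $|T(H)|\le|P|$. Hence at most $(3\kappa+1)|P|$ of them are not crowded. It follows that the expected number of hubs in $S(H)$ is at most $4|P|/B+(2/B)(3\kappa+2)|P|$. Together with \eqref{eq:bexits},
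\begin{equation}\label{eq:marked}
\Ex[\text{number of men marked in }H]=O(\kappa n_t/B).
\end{equation}

\medskip\noindent\textbf{Exits that are $a$-copies.}
An $a$-exit $c$ of $H'$ is \emph{augmenting} if $\df(H'+c,P)<\df(H',P)$. Otherwise, every maximum matching of $H'$ is maximum in $H'+c$, and so $Z(H')\subseteq Z(H'+c)$. In this case, $c$ is \emph{risky} if $S(H'+c)\setminus S(H')$ contains a man who is marked in $H'+c$, and \emph{harmless} if it does not.

Let $c\in H$ be a risky exit of $H-c$. It starts at a hub in $S(H-c)\subseteq S(H)$, who is marked in $H$. So $M$ contains at most one such copy for each marked man. If $c\notin M$, then $c$ lies on the forest path from a root to a marked man, as otherwise all marked men would remain reachable in $H-c$. Assign $c$ to the first marked man after it on such a path. No man receives two copies: both would lie on his forest path, and the later one would start at a marked man between the earlier one and him. Thus the number of these copies $c$ is at most twice the number of marked men. By \eqref{eq:switch}, \eqref{eq:marked} and $o_c\ge B\gamma_c$,
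\begin{equation}\label{eq:risky}
\Ex[\text{weight of risky exits of }H]=O(\kappa n_t/B^2).
\end{equation}
Moreover, a missing copy $c$ is restored at rate $B\gamma_c$, and restoring an augmenting exit lowers the deficiency by one. Hence
\begin{equation}\label{eq:aug}
\Ex[\text{weight of augmenting exits of }H]\le-\varphi'(\tau)/B .
\end{equation}

\medskip\noindent\textbf{Absorbing the harmless exits.}
Let $S^+\cup T^+$ be the union of $Z(H)$ and of the sets $Z(H+c)$ for all harmless exits $c$ of $H$, where $S^+\subseteq P$ and $T^+\subseteq W$. Each of these sets consists of all men unmatched by $M$ and of both endpoints of some edges of $M$. Therefore $|S^+|-|T^+|=\df(H,P)$.

Consider a copy in $X$ of an edge of $\out(S^+,T^+)$. If it started in $S(H+c)\setminus S(H)$ for a harmless $c$, then it would be an exit of $H+c$. Its man would then be marked in $H+c$, contradicting that $c$ is harmless. So it is an exit of $H$. It is not harmless, since harmless exits end in $T^+$. Hence it is a $b$-exit, risky, or augmenting.

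Lemma~\ref{le:skeleton}, together with \eqref{eq:bexits}, \eqref{eq:risky} and \eqref{eq:aug}, now gives
\[
\varphi(\tau)\le\lambda-\frac4B\,\varphi'(\tau)\qquad(1\le\tau\le2)
\]
for a number $\lambda=O(\kappa n_t/B^2)$ that does not depend on $\tau$. Thus $\exp(B\tau/4)(\varphi(\tau)-\lambda)$ is non-increasing, and $\varphi(2)\le\lambda+\exp(-B/4)|P|$. This proves \eqref{eq:goal}.
\end{proof}

\section{Arbitrary Preferences}
We now prove our main result.

\begin{theorem}\label{th:main}
For every $0<\eps\le1/2$, every two-sided market with multilayer preferences has $\eps$-stable shortlists of length $O(\eps^{-3/2}\log^{7/2}(1/\eps))$.
\end{theorem}

We first obtain fractional shortlists from a fixed point and then round them. This general plan is familiar from near-feasible stable matchings \cite{NV18} and committee selection \cite{SNL25,SNL26}.

\paragraph{Fractional Shortlists.}
Each agent gets a cutoff in each layer, as in the cutoff description of stable matchings \cite{AL16}. The fixed point puts weight only on pairs that pass both cutoffs often. It also makes the sampling rates of Theorem~\ref{th:sampling} in all layers consistent with one vector $x$.

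\begin{lemma}\label{le:fixed}
Let $L\ge L_0$ be an integer, $B=2^{L/2}$ and $0<\delta<1$. Put $\beta=CL^3/B^2$ and $D=2CLB/\delta$. For every two-sided market, there are $x\in\mathbb R^E_{\ge0}$ and, for each layer $i$, a function $g_i\colon E\to[0,1]$ with support $F_i$ and a set $R_i\subseteq A$ such that:
\begin{enumerate}
\item[(i)] $x(v)\le D$ for all $v\in A$, and $\bar g(e):=\frac1\ell\sum_ig_i(e)\le\delta$ for all $e\in E$.
\item[(ii)] $\Ex\df(\Poi(xg_i),P)\le2\beta|P|$ for every one-sided $P\subseteq R_i$, where $(xg_i)_e=x_eg_i(e)$.
\item[(iii)] Every matching $M\subseteq F_i$ is individually rational in layer $i$. If $e$ blocks $M$ in layer $i$, then $g_i(e)=1$ or $e$ contains an agent of $R_i$ that is unmatched in $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_i$ be the set of pairs whose agents both strictly prefer each other to $\square$ in layer $i$. Break ties arbitrarily, and let $r_{i,v}(e)\in[n]$ be the rank of $e$ among the pairs of $E_i$ at $v$, where rank $1$ is best. Our variables are
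\[
x\in[0,D+1]^E,\qquad t_i\in[0,n]^A,\qquad y_i\in[0,2]^{E_i},\qquad\omega_i\in[1,n+1]^A\qquad(i\in[\ell]).
\]
For $e\in E_i$ and $v\in e$, let $g_{i,v}(e)$ be the point of $[0,1]$ nearest to $t_{i,v}-r_{i,v}(e)+1$. Put $g_i(e)=g_{i,u}(e)g_{i,w}(e)$ for $e=\{u,w\}\in E_i$, and $g_i(e)=0$ outside $E_i$.

The values $\hat y_{i,e}=y_{i,e}/\max\{1,y_i(u),y_i(w)\}$ for $e=\{u,w\}$ form a fractional matching. Join each man $u$ to a private dummy woman by an edge of value $1-\hat y_i(u)$. Let $p_i^U$ be the vector that Theorem~\ref{th:sampling} assigns to the result and the weights $\omega_i|_U$. Define $p_i^W$ in the same way with the sides exchanged, and let $p_i=p_i^U+p_i^W$ on $E_i$. Then $p_i(v)\le2CLB$, and $p_{i,e}>0$ if and only if $y_{i,e}>0$.

Update the variables by
\[
x_e\mapsto x_e+\bar g(e)-\delta,\qquad t_{i,v}\mapsto t_{i,v}+1-y_i(v),\qquad y_{i,e}\mapsto y_{i,e}+x_eg_i(e)-p_{i,e},
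\]
each truncated to its range. Map $\omega_i|_U$ to the set of maximizers, over $\omega'\in[1,n+1]^U$, of
\begin{equation}\label{eq:payoff}
\Ex\loss_{\omega'}(\Poi(p_i^U))-\beta\sum_{u\in U}\omega'_u ,
\end{equation}
and treat $\omega_i|_W$ symmetrically. The first three updates are continuous. Expression \eqref{eq:payoff} is concave in $\omega'$ and jointly continuous in $\omega'$ and the variables. So we have a correspondence on a compact convex set, with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we now consider.

Suppose that $y_i(v)>1$. Then $t_{i,v}=0$, so $g_i$ vanishes on all pairs at $v$. One of these pairs has $y_{i,e}>0$, hence $p_{i,e}>0$, and the update would decrease $y_{i,e}$. This contradiction shows that $y_i=\hat y_i$ is a fractional matching. In particular $y_{i,e}<2$, which gives $x_eg_i(e)\le p_{i,e}$. Equality holds if $y_{i,e}>0$. It also holds if $y_{i,e}=0$, because then $p_{i,e}=0$. Thus $xg_i=p_i$ on $E_i$.

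If $x_e>0$, then $\bar g(e)\ge\delta$. Hence
\[
\delta\,x(v)\le\sum_{e\ni v}x_e\bar g(e)=\frac1\ell\sum_ip_i(v)\le2CLB .
\]
So $x(v)\le D$. No $x_e$ is at its upper limit, and therefore $\bar g(e)\le\delta$ for all $e$. This proves (i).

Let $R_i=\{v:y_i(v)=1\}$, and let $P\subseteq R_i\cap U$ be nonempty. By Theorem~\ref{th:sampling}(c), expression \eqref{eq:payoff} is at most $0$ at its maximizer $\omega_i|_U$, and hence everywhere. Take $\omega'=n+1$ on $P$ and $\omega'=1$ elsewhere. Then
\[
n\,\Ex\df(\Poi(p_i^U),P)\le\beta(n+n|P|)\le2\beta n|P| .
\]
The dummy edges at $P$ have value $0$ and so are never sampled, and $p_i^U\le xg_i$ on $E_i$. This proves (ii) for men. The argument for women is the same.

Finally, let $M\subseteq F_i\subseteq E_i$ be a matching. It is individually rational in layer $i$, and every pair $e$ that blocks it there lies in $E_i$. Let $v\in e$. If $v$ is matched by a pair $f$, then $g_{i,v}(f)>0$, so $t_{i,v}>r_{i,v}(f)-1\ge r_{i,v}(e)$. If $v\notin R_i$, then $y_i(v)<1$, so $t_{i,v}=n$. In both cases $g_{i,v}(e)=1$, which proves (iii).
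\end{proof}

\paragraph{Rounding.}
In a large market, the sample $\Poi(x)$ may fail for some agents, whereas we need a guarantee for every pair. We therefore round in many small steps and apply the Lov\'asz Local Lemma in each, a method used by Leighton et al.~\cite{LMR94} and Feige \cite{Fei08}. Concentration comes from the following inequality, an elementary relative of hypercontractivity for monotone functions \cite{NPY20}. Here $\Ex_q$ refers to a random subset that contains each element independently with probability $q$.

\begin{lemma}\label{le:moment}
Let $0\le\eta\le1$. Let $\psi$ be a function on the subsets of a finite set such that adding an element always lowers $\psi$ by an amount in $[0,\eta]$. Then $\Ex_{(1+\eta)/2}\exp(\psi)\le\exp(\Ex_{1/2}\psi)$.
\end{lemma}
\begin{proof}
We use induction on the size of the ground set; the empty case is trivial. Let $\mu=\Ex_{1/2}\psi$ and fix an element. The means of $\psi$ without and with this element are $\mu+z$ and $\mu-z$ for some $z\in[0,\eta/2]$. By induction, the left-hand side is at most
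\[
\tfrac{1-\eta}2\,\eu^{\mu+z}+\tfrac{1+\eta}2\,\eu^{\mu-z}=\eu^\mu(\cosh z-\eta\sinh z).
\]
This is at most $\eu^\mu$, because $\cosh z-1=\tanh(z/2)\sinh z\le\eta\sinh z$.
\end{proof}

The reason that rounding costs little is (i): one pair changes the average deficiency over the layers by at most $\delta$.

\begin{lemma}\label{le:round}
In the setting of Lemma~\ref{le:fixed}, suppose that $D$ exceeds a sufficiently large absolute constant. Then there are $H\subseteq E$ of maximum degree $O(D)$ and $\zeta=2\beta+O(\delta\log D)$ such that every one-sided set $P$ satisfies
\[
\frac1\ell\sum_i\df(H\cap F_i,P\cap R_i)\le\zeta|P| .
\]
\end{lemma}
\begin{proof}
For a multigraph $X$ on $E$ and $\pi\in[0,1]$, obtain $X^{i,\pi}$ by keeping each copy of each $e$ independently with probability $\pi g_i(e)$. Put
\[
f_P(X,\pi)=\frac1\ell\sum_i\Ex\df(X^{i,\pi},P\cap R_i).
\]
This depends only on the copies at $P$. By (i), adding a copy to $X$ lowers it by an amount in $[0,\pi\delta]$.

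Let $X_J$ have $\lfloor2^Jx_e\rfloor$ copies of each $e$. As $J\to\infty$, the multigraph $X_J^{i,2^{-J}}$ converges in distribution to $\Poi(xg_i)$. By (ii), we can fix $J$ such that $f_P(X_J,2^{-J})\le(2\beta+\delta)|P|$ for all one-sided $P$. Put $d_J=2^JD$ and $d_{j-1}=(1+2j^{-2})d_j/2$, so that $2^jD\le d_j\le27\cdot2^jD$. The multigraph $X_J$ has maximum degree at most $d_J$. For $j=J,\dots,1$, we construct $X_{j-1}\subseteq X_j$ of maximum degree at most $d_{j-1}$ such that, for all one-sided $P$,
\begin{equation}\label{eq:step}
f_P(X_{j-1},2^{1-j})\le f_P(X_j,2^{-j})+12\,\delta j^22^{-j}|P|\ln d_j .
\end{equation}

Write $d=d_j$ and $\eta=j^{-2}$. Join two agents of the same side if they have a common neighbor in $X_j$, and call $P$ \emph{connected} if it induces a connected subgraph of this auxiliary graph. Both sides of \eqref{eq:step} are additive over the components of $P$, so it suffices to treat connected sets. The auxiliary graph has maximum degree at most $d^2$. Hence each agent lies in at most $(\eu d^2)^s$ connected sets of size $s$.

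Keep each copy of $X_j$ independently with probability $(1+\eta)/2$. If the probability were $1/2$, the mean of $f_P(\cdot,2^{1-j})$ would be exactly $f_P(X_j,2^{-j})$. Apply Lemma~\ref{le:moment} to $\psi=\eta2^{j-1}\delta^{-1}f_P(\cdot,2^{1-j})$. By Markov's inequality, \eqref{eq:step} fails with probability at most $d^{-6|P|}$. By Hoeffding's inequality, the degree of an agent exceeds $d_{j-1}$ with probability at most $\exp(-\eta^2d/2)$. This is at most $d^{-6}$ for every $j$, since $d\ge2^jD$ and $D$ is large.

For connected $P$, let $\mathcal B_P$ be the event that \eqref{eq:step} fails, or that $P$ is a single agent whose degree exceeds $d_{j-1}$. Then $\Pr[\mathcal B_P]\le2d^{-6|P|}$. The event is independent of the family of all $\mathcal B_{P'}$ for which $P'$ avoids $P$ and its neighbors in $X_j$. Write $P'\sim P$ for the remaining connected sets, and put $z_P=d^{-5|P|}$. We have
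\[
\sum_{P'\sim P}z_{P'}\le(d+1)|P|\sum_{s\ge1}(\eu/d^3)^s\le|P|/2,
\]
and so $\Pr[\mathcal B_P]\le z_P\,\eu^{-|P|}\le z_P\prod_{P'\sim P}(1-z_{P'})$. This is the hypothesis of the general Local Lemma \cite{AS}. Hence, with positive probability, no event $\mathcal B_P$ occurs, and we obtain $X_{j-1}$.

Let $H$ be the set of pairs that have a copy in $X_0$. Its maximum degree is at most $27D$. Summing \eqref{eq:step} gives $f_P(X_0,1)\le(2\beta+O(\delta\log D))|P|$. As $X_0^{i,1}$ uses only pairs of $H\cap F_i$, the lemma follows.
\end{proof}

\paragraph{Selecting the Matchings.}
It remains to distribute the deficiency evenly over the agents.

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\ell\le4/\eps$, take the union of one stable matching for each layer \cite{GS62}. So assume that $\ell>4/\eps$.

Let $L\ge L_0$ be the smallest integer with $\beta=CL^32^{-L}\le\eps/20$. Then $L=\Theta(\log(1/\eps))$ and $B=O(\eps^{-1/2}L^{3/2})$. Put $\delta=c\eps/L$ for a constant $0<c\le1/10$. Then $\log D=O(L+\log(1/c))$. So if $c$ is a small enough absolute constant, Lemma~\ref{le:round} applies and gives $\zeta\le\eps/5$. The resulting shortlists $H$ have length
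\[
O(D)=O(L^2B/\eps)=O(\eps^{-3/2}\log^{7/2}(1/\eps)).
\]

Form a bipartite graph with a left vertex $(u,i)$ for each layer $i$ and each man $u\in R_i$. Join $(u,i)$ to a right vertex $(w,i)$ whenever $\{u,w\}\in H\cap F_i$. In addition, give each man $u$ his own $\lceil\zeta\ell\rceil$ spare right vertices, joined to all vertices $(u,i)$. Consider a set of left vertices, let $S_i$ be its men in layer $i$, and put $P=\bigcup_iS_i$. By Lemma~\ref{le:round}, the number of its neighbors is at least
\[
\sum_i\bigl(|S_i|-\df(H\cap F_i,P\cap R_i)\bigr)+\zeta\ell|P|\ \ge\ \sum_i|S_i| .
\]
By Hall's theorem, all left vertices can be matched. This yields matchings $M_i^U\subseteq H\cap F_i$ such that each man is an unmatched member of $R_i$ for at most $\lceil\zeta\ell\rceil$ layers $i$. In the same way we obtain matchings $M_i^W$ for the women. By the Mendelsohn--Dulmage theorem, there are matchings $M_i\subseteq M_i^U\cup M_i^W$ that have this property for all agents.

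By Lemma~\ref{le:fixed}(i), each pair $e$ has $g_i(e)=1$ in at most $\delta\ell$ layers. By Lemma~\ref{le:fixed}(iii), the matchings $M_i$ are individually rational, and $e$ blocks in at most
\[
\delta\ell+2\lceil\zeta\ell\rceil\le\eps\ell/2+2\le\eps\ell
\]
layers.
\end{proof}

\section{Conclusion}
In a two-sided market, a bounded number of potential partners per agent is enough to make every pair block rarely under weak stability, however many layers there are and however much they disagree. For a blocking fraction $\eps$, the worst-case number is $\lceil1/\eps\rceil-1$ for approvals, and it is $\eps^{-3/2}$ up to logarithmic factors for rankings.

Several questions remain. Our bounds differ by a factor of order $\log^4(1/\eps)$. Our proof uses Kakutani's theorem, and we do not know whether shortlists whose length depends only on $\eps$ can be computed in polynomial time. Our matchings may depend on preferences over agents outside the shortlists. It would be interesting to know whether this can be avoided; by Proposition~\ref{pr:exact}, a rule that avoids it must still let shortlisted pairs block occasionally. Finally, Theorem~\ref{th:lower} forces long shortlists on only a few agents, so the optimal \emph{average} length may have a smaller exponent.

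\end{document}
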